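# A Short Proof of Practical Fixed-Time Consensus for a Distributed Actor-Critic Algorithm with Bounded Approximation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Delshad and Babazadeh on leader-follower consensus of strict-feedback agents under actor-critic backstepping control. As in their proof, the graph has a spanning tree rooted at the leader, the disturbances are bounded, and the network approximation errors are assumed uniformly bounded along solutions. The controller is unchanged, and the conditions on its gains are weaker. When the actor and critic weights are measured from zero, the cubic terms yield a scalar Riccati inequality. Its integration bounds the tracking error at every positive time, independently of the initial condition. This gives the stated settling time together with an explicit, adjustable radius. The radius formula printed in the original proof is shown to be false, and a corrected version is also proved.

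**Keywords:** Multi-agent systems, reinforcement learning, fixed-time consensus, backstepping, Riccati inequality

## 1. Introduction

Fixed-time control asks for a convergence time that is bounded uniformly over initial conditions [2]. For uncertain agents the target is usually a neighborhood of the origin, and the property is then called practical. A recent survey is [3].

Actor-critic networks were combined with backstepping in [4], and the method was extended to consensus in [5]. Delshad and Babazadeh [1] added terms of powers $1/3$ and $3$ to the control and adaptation laws. Their Theorem 1 asserts that the tracking error enters a ball of adjustable radius before an explicit time $T_{\max}$.

Their proof, the only one known to us, builds a Lyapunov function recursively around the ideal network weights. Two appendices estimate its derivative term by term. Five partial sums are then recombined to fit a two-power fixed-time criterion. Later work on other learning controllers also uses two-power inequalities [6].

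It is well known that the damping at infinity is what makes a convergence time uniform [7, 8]. A quantitative form of this fact is Ghidaglia's lemma from the theory of dissipative equations [9]. This paper applies that lemma to the controller of [1]. The contributions are as follows.

- **A short proof.** Theorem 1 follows from one energy identity, a completed square, two scalar inequalities and the Cauchy–Schwarz inequality. It needs no Lyapunov recursion, ideal actor-critic weights or two-power criterion.
- **Weaker hypotheses.** The spanning tree, bounded disturbances and bounded approximation errors of [1] are kept. Bounds on the activation functions and on the disturbance derivatives are dropped. The gain conditions are relaxed to (5), which also admits the gains simulated in [1].
- **A correct radius.** The formula for the radius at the end of the proof in [1] is false (Example 1), so it must be replaced. Theorem 1 gives a valid radius for the time stated in [1]. Under the hypotheses of [1], Proposition 1 also gives the original form of the radius, with corrected exponents and the corresponding time.

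## 2. Preliminaries

### 2.1. Fixed-time estimates

Throughout, $p=1/3$ and $q=3$. Powers of vectors are taken componentwise, with the real cube root. The $\ell^r$ norm is $\|\cdot\|_r$, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm.

**Lemma 1** (Ghidaglia; see [9, Ch. III, Lemma 5.1]). Let $y\ge0$ be absolutely continuous on $[0,t]$, where $t>0$. Suppose that $\dot y\le C-\beta y^2$ almost everywhere, with $C\ge0$ and $\beta>0$. Then
$$y(t)\le\sqrt{C/\beta}+\frac1{\beta t}.$$

**Proof.** See Appendix A.

**Lemma 2.** For all $x,b\in\mathbb R^m$,
$$x^\top(x-b)^{p}\ge-\|b\|_{4/3}^{4/3},\qquad x^\top(x-b)^q\ge\tfrac18\|x\|_4^4-\tfrac12\|b\|_4^4 .$$

**Proof.** See Appendix B.

The second inequality sharpens [1, Lemma 5], which has $172$ in place of $1/2$.

### 2.2. Communication graph

There are $N$ followers and a leader, indexed by $0$. Follower $i$ gives weight $a_{il}\ge0$ to follower $l\neq i$ and weight $b_i\ge0$ to the leader. Let $L$ be the Laplacian of the follower graph, and put
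$$\tilde L=L+\operatorname{diag}(b_i),\qquad g_i=b_i+\sum_l a_{il}.$$

**Assumption 1.** The graph has a directed spanning tree rooted at the leader.

It is standard that then $g_i>0$ and $\tilde L$ is invertible. Indeed, suppose $\tilde Lz=0$ and put $z_0=0$. Each $z_i$ is a weighted mean of the values at its in-neighbors. A positive maximum or negative minimum would therefore propagate back along the tree to the leader, which is impossible.

## 3. Problem Formulation

For $i=0,\dots,N$ and $j=1,\dots,n$, the agents obey
$$\dot x_{ij}=x_{i,j+1}+f_{ij}(x_{i1},\dots,x_{ij})+d_{ij}(t),\qquad x_{i,n+1}=u_i,\qquad y_i=x_{i1}.\tag{1}$$
The smooth functions $f_{ij}$ and the input $u_0$ are unknown to the followers. The leader's trajectory exists for all $t\ge0$.

**Assumption 2.** The disturbances $d_{ij}$ are continuous and bounded.

The tracking error is $z=(y_i-y_0)_{i=1}^N$, and the consensus error is $e=\tilde Lz$. The goal is to keep $z$ in a ball of adjustable radius after a time that does not depend on the initial condition.

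## 4. The Distributed RL Controller

### 4.1. Control and adaptation laws

We restate the controller of [1] in a notation that covers all backstepping steps at once. Put
$$s_{i1}=e_i,\quad g_{i1}=g_i,\qquad s_{ij}=x_{ij}-\alpha_{i,j-1},\quad g_{ij}=1\quad(2\le j\le n),$$
and $s_{i0}=s_{i,n+1}=g_{i0}=0$.

Each pair $(i,j)$ has its own gains, critic and actor weights $W_c,W_a\in\mathbb R^m$, estimator weights $\hat\theta\in\mathbb R^\ell$ and disturbance estimate $\hat d$. Its activation vectors $S$ and $\Phi$ are continuous. The argument of $S$ is $s_{ij}$. The arguments of $\Phi$ are $x_{i1},\dots,x_{ij}$ and the adaptive variables of the earlier steps.

*The index $ij$ is suppressed where possible, and an unmarked $\sum$ runs over all pairs $(i,j)$.*

The input is $u_i=\alpha_{in}$, where
$$g_{ij}\alpha_{ij}=-ks-k_ps^p-k_qs^q-W_a^\top S-\hat\theta^\top\Phi-\hat d-g_{i,j-1}s_{i,j-1}.\tag{2}$$
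The adaptation laws are
$$\begin{aligned}
\dot W_c&=-\Gamma_c\big[sS+\sigma_{1c}SS^\top W_c+\sigma_{2c}W_c^p+\sigma_{3c}W_c^q\big],\\
\dot W_a&=-\Gamma_a\big[\sigma_{1a}SS^\top(W_a-W_c)+\sigma_{2a}(W_a-W_c)^p+\sigma_{3a}(W_a-W_c)^q\big],\\
\dot{\hat\theta}&=\Gamma_\theta\big[s\Phi-\sigma_{1\theta}\hat\theta^p-\sigma_{2\theta}\hat\theta^q\big],\\
\dot{\hat d}&=\gamma_d\big[s-\sigma_{1d}\hat d^p-\sigma_{2d}\hat d^q\big].
\end{aligned}\tag{3}$$
All scalar gains are positive. The matrices $\Gamma_c,\Gamma_a,\Gamma_\theta$ are symmetric positive definite, with least eigenvalues $\gamma_c,\gamma_a,\gamma_\theta$.

The time bound stated in [1] is
$$T_{\max}=\frac1{\bar k_p(1-p)}+\frac1{\bar k_q(q-1)},\qquad \bar k_p=2^{2/3}\min_{i,j}k_{p,ij},\quad \bar k_q=\frac4{nN}\min_{i,j}k_{q,ij}.\tag{4}$$

At every step we require
$$k>1,\qquad\sigma_{1c}\ge\sigma_{1a}\ge1,\qquad\sigma_{2c}\ge\sigma_{2a},\qquad\sigma_{3c}\ge\sigma_{3a}.\tag{5}$$
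These conditions follow from those of [1], which include $k>3/2$, $\sigma_{1c}>\sigma_{1a}>1$, $\sigma_{2c}>2\sigma_{2a}$ and $\sigma_{3c}>1376\,\sigma_{3a}$.

### 4.2. Error dynamics

By (1), $\dot s_{ij}=g_{ij}x_{i,j+1}+F_{ij}+D_{ij}$, where
$$\begin{aligned}
F_{i1}&=g_if_{i1}-\sum_la_{il}(x_{l2}+f_{l1})-b_i(x_{02}+f_{01}),\\
D_{i1}&=g_id_{i1}-\sum_la_{il}d_{l1}-b_id_{01},
\end{aligned}$$
and $F_{ij}=f_{ij}-\dot\alpha_{i,j-1}$, $D_{ij}=d_{ij}$ for $j\ge2$. Assumption 2 gives constants $\bar D$ with $|D|\le\bar D$.

**Assumption 3.** Along the solutions considered, each $s_{ij}$ is locally absolutely continuous and, almost everywhere,
$$F=\theta^{*\top}\Phi+\delta,\qquad|\delta|\le\varepsilon .$$
The constants $\theta^*$ and $\varepsilon$ do not depend on the initial condition.

This hypothesis is unnumbered in [1]. It is used in Appendices C and D there, where $\varepsilon^2$ is written $\bar\delta_{ij}$. It is a real restriction: approximation theorems apply on compact sets, and $\dot\alpha_{i,j-1}$ contains the derivative of a cube root. As in [1], it is assumed here and not verified. Example 3 shows that the theorem fails if it is omitted.

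With $\tilde\theta=\hat\theta-\theta^*$ and $w=\delta+D$, substitution of (2) gives
$$\dot s=-ks-k_ps^p-k_qs^q-W_a^\top S-\tilde\theta^\top\Phi-\hat d+w+g_{ij}s_{i,j+1}-g_{i,j-1}s_{i,j-1}.\tag{6}$$

## 5. Fixed-time Consensus Analysis

Define
$$C=\sum\left[\frac{(\varepsilon+\bar D)^2}{4(k-1)}+\sigma_{1\theta}\|\theta^*\|_{4/3}^{4/3}+\frac{\sigma_{2\theta}}2\|\theta^*\|_4^4\right],$$
$$K=\sum\left[\frac1{k_q}+\frac{2m}{\sigma_{3c}\gamma_c^2}+\frac{8m}{\sigma_{3a}\gamma_a^2}+\frac{8\ell}{\sigma_{2\theta}\gamma_\theta^2}+\frac1{\sigma_{2d}\gamma_d^2}\right].$$

**Theorem 1.** Let Assumptions 1 and 2 and the gain conditions (5) hold. Every maximal solution of (1)–(3) that satisfies Assumption 3 exists for all $t\ge0$ and obeys
$$\|z(t)\|\le\Omega(t):=\|\tilde L^{-1}\|\left(\sqrt{KC}+\frac K{2t}\right)^{1/2}\qquad(t>0).\tag{7}$$
In particular, whatever the initial condition,
$$\|z(t)\|\le\Omega_z:=\Omega(T)\quad\text{for all }t\ge T,\qquad T:=\frac1{\bar k_p(1-p)}<T_{\max}.$$
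The radius is adjustable: with $\theta^*$, $\varepsilon$ and the other gains fixed, $\Omega_z\to0$ as all the $k_q,\gamma_c,\gamma_a,\gamma_\theta,\gamma_d$ tend to infinity.

**Proof.** We use the quadratic form of [1], but measure $W_c$, $W_a$ and $\hat d$ from zero:
$$V=\frac12\sum\left[s^2+W_c^\top\Gamma_c^{-1}W_c+W_a^\top\Gamma_a^{-1}W_a+\tilde\theta^\top\Gamma_\theta^{-1}\tilde\theta+\hat d^2/\gamma_d\right].$$
Differentiate along (3) and (6). As usual in adaptive backstepping [10], the products $g_{ij}s_{ij}s_{i,j+1}$ telescope, and the terms $s\tilde\theta^\top\Phi$ and $s\hat d$ cancel. With $v_a=S^\top W_a$ and $v_c=S^\top W_c$, what remains is $\dot V=-\sum(Q_1+Q_p+Q_q)$, where
$$\begin{aligned}
Q_1&=ks^2-sw+s(v_a+v_c)+\sigma_{1c}v_c^2+\sigma_{1a}v_a(v_a-v_c),\\
Q_p&=k_p|s|^{4/3}+\sigma_{2c}\|W_c\|_{4/3}^{4/3}+\sigma_{2a}W_a^\top(W_a-W_c)^p+\sigma_{1\theta}\tilde\theta^\top\hat\theta^p+\sigma_{1d}|\hat d|^{4/3},\\
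Q_q&=k_qs^4+\sigma_{3c}\|W_c\|_4^4+\sigma_{3a}W_a^\top(W_a-W_c)^q+\sigma_{2\theta}\tilde\theta^\top\hat\theta^q+\sigma_{2d}\hat d^4.
\end{aligned}$$

By (5), the last two terms of $Q_1$ add up to at least $v_a^2-v_av_c+v_c^2\ge\frac14(v_a+v_c)^2$. Hence
$$Q_1\ge(k-1)s^2-sw+\Big(s+\frac{v_a+v_c}2\Big)^2\ge-\frac{w^2}{4(k-1)}.\tag{8}$$

Apply Lemma 2 with $(x,b)=(W_a,W_c)$ and $(x,b)=(\tilde\theta,-\theta^*)$. By (5), the critic terms absorb the losses from the actor terms, so
$$Q_p\ge-\sigma_{1\theta}\|\theta^*\|_{4/3}^{4/3},$$
$$Q_q\ge k_qs^4+\frac{\sigma_{3c}}2\|W_c\|_4^4+\frac{\sigma_{3a}}8\|W_a\|_4^4+\frac{\sigma_{2\theta}}8\|\tilde\theta\|_4^4+\sigma_{2d}\hat d^4-\frac{\sigma_{2\theta}}2\|\theta^*\|_4^4.\tag{9}$$

Let $\xi$ run over the scalar coordinates of all the variables $s,W_c,W_a,\tilde\theta,\hat d$. Let $\gamma_\xi$ be $1,\gamma_c,\gamma_a,\gamma_\theta,\gamma_d$ respectively, and let $\rho_\xi$ be the coefficient of $\xi^4$ in (9). The three bounds give $\dot V\le C-\sum_\xi\rho_\xi\xi^4$.

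Since $K=\sum_\xi(\rho_\xi\gamma_\xi^2)^{-1}$, the Cauchy–Schwarz inequality gives
$$4V^2\le\Big(\sum_\xi\xi^2/\gamma_\xi\Big)^2\le K\sum_\xi\rho_\xi\xi^4.\tag{10}$$
Therefore
$$\dot V\le C-\frac4KV^2 .$$
Lemma 1 yields $\|e\|^2\le2V\le\sqrt{KC}+K/(2t)$, and (7) follows from $z=\tilde L^{-1}e$.

On bounded time intervals, $\dot V\le C$ bounds all errors and weights. It then bounds $x_{i1}=y_0+z_i$ and, successively, $x_{ij}=s_{ij}+\alpha_{i,j-1}$. So the solution does not escape in finite time.

Finally, $\Omega(t)$ decreases in $t$. The limit in the statement sends $K$ to zero and leaves $C$ and $T$ unchanged. ∎

**Remark 1.** The term $F_{ij}$ involves the gains of the steps before $j$. The radius can still be made arbitrarily small if $\theta^*_{ij}$ and $\varepsilon_{ij}$ depend on those gains. Fix all $k_p$ and a number $\eta>0$, and treat $j=1,\dots,n$ in order. Choose $k$ large and $\sigma_{1\theta},\sigma_{2\theta}$ small so that the summand of $C$ is at most $1$. Then choose $k_q$ and the four adaptation rates so that the summand of $K$ is at most $\eta$. This gives $C\le nN$ and $K\le nN\eta$.

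The proof of the theorem is now complete. The next result serves only for comparison with [1]. The argument there ends with an inequality in the powers $2/3$ and $2$ of the Lyapunov function, and the computation above gives such an inequality too.

**Proposition 1.** In the setting of Theorem 1, suppose also, as in [1], that $|\dot D|\le\bar D_d$, $\sigma_{2c}>\sigma_{2a}$ and $\sigma_{2d}>2/\mu^4$ for constants $\bar D_d$ and $\mu>0$. Put $\tilde d=\hat d-D$, and assign coefficients to the scalar coordinates as follows.

| $\xi$ in | $s$ | $W_c$ | $W_a$ | $\tilde\theta$ | $\tilde d$ |
|---|---|---|---|---|---|
| $\gamma_\xi$ | $1$ | $\gamma_c$ | $\gamma_a$ | $\gamma_\theta$ | $\gamma_d$ |
| $\pi_\xi$ | $k_p$ | $\sigma_{2c}-\sigma_{2a}$ | $\frac23\sigma_{2a}$ | $\frac23\sigma_{1\theta}$ | $\frac23\sigma_{1d}$ |
| $\rho_\xi$ | $k_q$ | $\frac12\sigma_{3c}$ | $\frac18\sigma_{3a}$ | $\frac18\sigma_{2\theta}$ | $\frac18\sigma_{2d}-\frac1{4\mu^4}$ |

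Let $\kappa_p=\min_\xi\pi_\xi(2\gamma_\xi)^{2/3}$, $\kappa_q=4\big/\sum_\xi(\rho_\xi\gamma_\xi^2)^{-1}$ and
$$C'=\sum\left[\frac{\varepsilon^2}{4(k-1)}+\sigma_{1\theta}\|\theta^*\|_{4/3}^{4/3}+\frac{\sigma_{2\theta}}2\|\theta^*\|_4^4+\sigma_{1d}\bar D^{4/3}+\frac{\sigma_{2d}}2\bar D^4+\frac34\Big(\frac{\mu\bar D_d}{\gamma_d}\Big)^{4/3}\right].$$
Then, for $0<\vartheta<1$ and $t\ge(3/\kappa_p+1/\kappa_q)/\vartheta$,
$$\|z(t)\|\le\|\tilde L^{-1}\|\sqrt{2R},\qquad R=\min\left\{\Big(\frac{C'}{(1-\vartheta)\kappa_p}\Big)^{3/2},\Big(\frac{C'}{(1-\vartheta)\kappa_q}\Big)^{1/2}\right\}.$$

**Proof.** See Appendix C.

Under the gain conditions of [1], each $\pi_\xi$ and $\rho_\xi$ is at least the corresponding coefficient in [1, (C-2), (D-2)]. Moreover, $C'$ is at most the constant $\sum C_{ij}$ of [1]. The shorter computation therefore loses nothing in these constants.

## 6. Case Studies

All three examples take $N=n=1$, $b_1=1$ and $\dot y_1=u_1+d$, with one Gaussian neuron per network. Thus $s=e=z$. When $y_0\equiv0$, every solution satisfies Assumption 3 with $\theta^*=0$ and $\varepsilon=0$.

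**Example 1 (the printed radius is false).** The formula for $\Omega_z$ in [1] has the exponents $1/3$ and $3$ where $R$ has $3/2$ and $1/2$. Its constant $\sum C_{ij}$ does not involve $k_q$, so that radius is $O(k_q^{-3/2})$ as $k_q\to\infty$.

Take $y_0\equiv0$ and $d\equiv1$. For constant $e$, the stationary equations of (3) have a unique solution, by strict monotonicity. This solution is continuous in $e$, vanishes at $e=0$ and is independent of $k_q$. By (6), the closed loop has an equilibrium whenever
$$k_qe^3=1-h(e),$$
where $h$ is continuous, independent of $k_q$, and satisfies $h(0)=0$. For large $k_q$, the intermediate value theorem gives a root between $(2k_q)^{-1/3}$ and $(2/k_q)^{1/3}$. The corresponding constant solution never enters the printed ball.

**Example 2 (a transient term is necessary).** Take $y_0\equiv0$ and $d\equiv0$, so that $C=C'=0$. Let all four adaptation rates equal $\gamma$. Start from $\hat d=1$, with the other variables zero.

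While the adaptive variables have modulus at most $2$, equation (6) gives $|e|\le6/k$, and their derivatives are $O(\gamma)$. For small $\gamma$, they therefore move by $O(\gamma)$ on $[0,T_{\max}+1]$. If $e$ vanished on $[T_{\max},T_{\max}+1]$, equation (6) would read $0=-1+O(\gamma)$, which is false for small $\gamma$.

Thus the term $K/(2t)$ cannot be deleted from (7), and the radius of Proposition 1 cannot be paired with the time $T_{\max}$.

**Example 3 (Assumption 3 cannot be omitted).** Take $y_0=t^2$ and $d\equiv0$. If $e$ were bounded, the cubic terms in (3) would keep $W_c$, $\hat\theta$ and $\hat d$ bounded. The weight $W_a$ always moves toward $W_c$, so it would be bounded too. Then $u_1$ would be bounded and $y_1=O(t)$, contradicting the boundedness of $e=y_1-t^2$.

## 7. Conclusion

Under Assumptions 1–3 and the gain conditions (5), the consensus theorem of [1] reduces to the inequality $\dot V\le C-4V^2/K$. The cubic terms supply both the uniform time and the adjustable radius. Damping from the fractional powers is used only in the finer estimate of Proposition 1. Neither result uses the Hamilton–Jacobi–Bellman equation or asserts that the learned policy is optimal. Verifying Assumption 3 for given plants of order $n\ge2$ remains a separate problem.

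## Appendix

### Appendix A: Proof of Lemma 1

Put $r=\sqrt{C/\beta}$ and suppose $y(t)>r$. Since $y$ decreases wherever it exceeds $r$, we have $y>r$ on all of $[0,t]$. On this interval,
$$\Big(\frac1{y-r}\Big)'\ge\beta\,\frac{y^2-r^2}{(y-r)^2}\ge\beta .$$
Integration gives $1/(y(t)-r)\ge\beta t$. ∎

### Appendix B: Proof of Lemma 2

It suffices to treat scalars. The product $x(x-b)^{1/3}$ is negative only when $x$ lies between $0$ and $b$. In that case $|x|$ and $|x-b|$ are both at most $|b|$, which gives the first inequality. The second follows from the identity
$$8x(x-b)^3-x^4+4b^4=\tfrac14(x-2b)^4+\tfrac1{18}x^2(11x-18b)^2+\tfrac1{36}x^4 .\qquad∎$$

### Appendix C: Proof of Proposition 1

We use the following slight sharpening of [1, Lemma 4]:
$$x(x-b)^{1/3}\ge\tfrac23|x|^{4/3}-|b|^{4/3}.\tag{11}$$
The case $x=0$ is trivial. Otherwise, by homogeneity and symmetry, take $x=1$ and write $b=1+\tau^3$. The claim becomes $|1+\tau^3|^{4/3}-\tau\ge\frac23$, which is clear for $\tau\le-1$. For $\tau\ge-1$, Bernoulli's inequality bounds the left side below by
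$$1+\tfrac43\tau^3-\tau=\tfrac23+\tfrac13(\tau+1)(2\tau-1)^2\ge\tfrac23 .$$

Let $U$ be $V$ with $\hat d$ replaced by $\tilde d$. In the energy identity, $w$ becomes $\delta$, and the last terms of $Q_p$ and $Q_q$ become $\sigma_{1d}\tilde d\hat d^p$ and $\sigma_{2d}\tilde d\hat d^q$. There is also one new term. As in [1], Young's inequality bounds it by
$$-\frac{\tilde d\dot D}{\gamma_d}\le\frac{\tilde d^4}{4\mu^4}+\frac34\Big(\frac{\mu\bar D_d}{\gamma_d}\Big)^{4/3}.$$

Use (8) with $\delta$ in place of $w$. Apply (11) and the cubic inequality of Lemma 2 to the pairs $(W_a,W_c)$, $(\tilde\theta,-\theta^*)$ and $(\tilde d,-D)$. The result is
$$\dot U\le C'-\sum_\xi\big(\pi_\xi|\xi|^{4/3}+\rho_\xi\xi^4\big)\le C'-\kappa_pU^{2/3}-\kappa_qU^2 .$$
The last step uses the subadditivity of $v\mapsto v^{2/3}$ and the Cauchy–Schwarz inequality as in (10).

While $U>R$, it follows that $\dot U\le-\vartheta(\kappa_pU^{2/3}+\kappa_qU^2)$. So $\{U\le R\}$ is forward invariant. By the usual integration [2, 8], it is reached within time
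$$\frac1\vartheta\left(\int_0^1\frac{dv}{\kappa_pv^{2/3}}+\int_1^\infty\frac{dv}{\kappa_qv^2}\right)=\frac1\vartheta\Big(\frac3{\kappa_p}+\frac1{\kappa_q}\Big).$$
Finally, $\|z\|\le\|\tilde L^{-1}\|\sqrt{2U}$. ∎
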